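# How much sparsity does a short panel need? A sharp threshold under contemporaneous independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the number of periods $T$ is fixed and exogeneity is only contemporaneous, the slope of a linear fixed effects model need not be identified. I determine how much sparsity of the effects restores identification. The regressors are continuous. Each error is independent of the current regressors and effect, and its unknown characteristic function is nonzero almost everywhere. Feedback, serial dependence and the nonzero effects are unrestricted. If each unit has $k$ incidental parameters and a share $p>0$ of the units have zero effects, or belong to unobserved groups, then the identified set has at most $1+k(1-p)/(Tp)$ points. The slope is therefore point identified when $p>k/(T+k)$, and there are regressors for which identification fails at equality. For ordinary fixed effects the threshold is $1/(T+1)$. With finitely many groups, and regressors with bounded densities and third moments, I construct an estimator that is consistent above the threshold, together with finite-sample confidence sets. No separation between zero and nonzero effects is needed. For ordinary fixed effects with one common value, the estimator attains the minimax rate over error classes defined by an exponential, or at least quadratic, bound on the decay of the characteristic function. It uses neither the class nor the share.

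**Keywords:** Incidental parameters, Sparsity, Identification, Interactive effects, Deconvolution

**JEL Classification:** C14, C23

## 1 Introduction

The usual way to exploit repeated observations is to difference out the individual effect. This requires restrictions that link the error in one period to the regressors in other periods. If the error is restricted only in relation to the current regressors and the effect, a short panel need not identify the slope (Chamberlain, 1984; Khan and Tamer, 2026, footnote 1). Pooled regression needs no restrictions across periods, but it cannot accommodate effects that are correlated with the regressors.

Pua (2015) proposes sparsity as a way around both problems. Building on the cross-sectional analysis of Fan, Tang, and Shi (2012), he assumes that most effects are zero and uses a lasso to remove the large ones. His fixed-$T$ consistency result requires a vanishing fraction of nonzero effects, a bounded number of large ones, and a gap between the large ones and the rest. He asks whether additional periods would relax these requirements, and what a repeated observation is worth in such a model.

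In this paper I answer the identification side of this question for continuous regressors and contemporaneously independent errors whose characteristic functions vanish at most on a null set. Suppose that each unit carries $k$ incidental parameters. Ordinary fixed effects have $k=1$, unit-specific linear trends have $k=2$, and interactive effects have as many as there are factors. Theorem 1 shows that any positive share $p$ of units with zero effects leaves only finitely many possible slopes. It leaves exactly one if

$$p>\frac{k}{T+k},$$

and this threshold cannot be lowered without further assumptions. With $s$ nonzero effects among $n$ units, the condition reads $(n-s)T>sk$. The observations on the homogeneous units must outnumber the incidental parameters of the other units. With ordinary fixed effects and five periods, any homogeneous share above one sixth is enough. The remaining effects may depend on the regressors in any way, and so may the probability of being homogeneous.

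The argument has a finite-sample version. Theorem 2 shows that, under density and moment bounds on the regressors, the slope that admits the sparsest effects is consistent throughout the region above the threshold. Theorem 3 shows that its rate is minimax over standard classes of error distributions. Independence is stronger than the mean restriction used by Pua (2015). Some strengthening is unavoidable, since Proposition 1 shows that the mean restriction does not ensure identification at any positive fraction of nonzero effects.

The closest results that I know of concern a single cross section and need a homogeneous majority. Kotekal and Gao (2024) find the minimax rate for a Gaussian location parameter when fewer than half of the means are shifted. Diakonikolas, Iakovidis, Kane, and Liu (2026) treat general error distributions that are known to the analyst. In regression, Diakonikolas, Gao, Kane, Pensia, and Xie (2026) obtain consistency under a constant fraction of contaminated responses. They use the tails of the regressors and a contamination probability that does not depend on them. A majority rule also appears for invalid instruments in Kang, Zhang, Cai, and Small (2016). Here the majority rule is the special case $T=k$, and further periods lower it even though the error distribution is unknown.

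Within panel data, Kock and Tang (2015) study weakly sparse effects with predetermined regressors. Bonhomme and Manresa (2015) place every unit in a group and obtain consistency as $T$ grows. Arellano and Bonhomme (2012) use deconvolution at fixed $T$ under strict exogeneity and restrictions on serial dependence. I use none of these conditions.

Several tools are borrowed. The cancellation of an unknown convolution factor is the cross-relation of blind channel identification (Xu, Liu, Tong, and Kailath, 1995). Selecting the simplest model within sampling distance of the data follows Donoho (1988). The distance is built from the kernel discrepancy of Gretton et al. (2012) and is bounded as in Nolan and Pollard (1987). The minimax lower bound matches characteristic functions on an interval, as in Cai and Jin (2010) and Kotekal and Gao (2024).

Section 2 contains the identification and estimation results. Section 3 gives the minimax rate and examines the assumptions on the errors. Section 4 concludes, and the appendix contains the proofs.

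## 2 Sparse effects in the linear model

### 2.1 Setup and notation

The model is

$$y_{it}=\alpha_{it}+x_{it}'\beta_0+\epsilon_{it},\qquad i=1,\dots,n;\ t=1,\dots,T, \tag{1}$$

with $\beta_0\in\mathbb R^d$ and with $d$ and $T$ fixed. The vector $\alpha_i=(\alpha_{i1},\dots,\alpha_{iT})'$ lies in a nonrandom subspace $L\subset\mathbb R^T$. The researcher knows only that $L$ belongs to a family $\mathcal L$ of subspaces of dimension at most $k$, where $1\le k\le T$. For ordinary fixed effects, the only member of $\mathcal L$ is the span of $\iota=(1,\dots,1)'$. For interactive effects with unknown factors, $\mathcal L$ contains all subspaces of dimension $k$.

Let $X_i\in\mathbb R^{Td}$ stack the regressors of unit $i$, and let $|\cdot|$ be the Euclidean norm. I drop the index $i$ when I refer to the population. A *structure* is a slope, a member of $\mathcal L$, and a joint distribution of $(X,\alpha,\epsilon)$. Write $\chi_t(u)=\mathbb E e^{\mathrm iu\epsilon_t}$.

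The results draw on the following assumptions.

**A1 (Sampling)** The vectors $(X_i,\alpha_i,\epsilon_i)$ are independent and identically distributed.

**A2 (Contemporaneous independence)** For each $t$, $\epsilon_t$ is independent of $(x_t,\alpha_t)$.

**A3 (Characteristic functions)** For each $t$, $\chi_t(u)\ne0$ for almost every $u$.

**A4-1 (Continuous regressors)** For every unit vector $\xi\in\mathbb R^{Td}$, the distribution of $\xi'X$ has no atoms.

**A4-2 (Bounded densities)** For every unit vector $\xi\in\mathbb R^{Td}$, $\xi'X$ has a density bounded by $M$. Also, $\mathbb E|x_t|^3\le M$ for each $t$.

**A5 (Sparsity)** There is a set $\Gamma\subset L$ with at most $G$ elements such that $\Pr(\alpha\in\Gamma)\ge p$. The case $G=\infty$ means that $\Gamma$ is countable.

Assumption A2 does not restrict serial dependence, or the dependence between $\epsilon_t$ and past or future regressors. It does exclude heteroskedasticity in $x_t$. The errors need no moments and are not centered, so they absorb an intercept and time effects. Assumption A3 holds for the normal, logistic, Laplace, Student and uniform distributions. Assumptions A4-1 and A4-2 allow a lagged dependent variable and bounded regressors, but not discrete regressors.

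Sparsity in the usual sense is A5 with $\Gamma=\{0\}$. A larger $G$ means that a share $p$ of the units fall into groups whose effects are unknown and may be arbitrarily close to one another.

Independence does not identify the slope without A5. To see this, let $d=1$ and $T\ge2$, and let all the $x_t$ and $y_t$ be independent standard normal variables. For any $b$ with $b^2\le 1/\{4T(T-1)\}$, define the time-invariant effect

$$a=-b\sum_t x_t+\frac1{2T}\sum_t y_t+\zeta,$$

where $\zeta$ is an independent centered normal variable with variance $1/(4T)-(T-1)b^2$. Then $y_t-bx_t-a$ is uncorrelated with $(x_t,a)$, and hence independent of it. An interval of slopes is compatible with the same data.

### 2.2 Identification

The *identified set* consists of the slopes of all structures that satisfy A2, A3, A4-1 and A5 and generate the observed distribution of $(X,y)$. Different structures may have different error distributions, subspaces and sets $\Gamma$. The first lemma removes the error distributions from the comparison.

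**Lemma 1 (Cross-relation).** *Consider two structures that satisfy A2 and A3, have slopes $b$ and $b+g$, and generate the same distribution of $(x_t,y_t)$. Let $(X,\alpha)$ and $(\tilde X,\tilde\alpha)$ be independent draws from the first and the second. Then*

$$\alpha_t+\tilde\alpha_t\ \overset{d}{=}\ (\alpha_t-x_t'g)+(\tilde\alpha_t+\tilde x_t'g). \tag{2}$$

The left side of (2) has atoms, so both terms on the right side must have atoms too. A false slope therefore requires, in every period, a positive mass of units whose effects track $x_t'g$ exactly. A unit with $k$ incidental parameters can do this in at most $k$ periods, and a homogeneous unit cannot do it at all. The proof of the main theorem shows that, averaged over the two structures, a total mass $Tp$ is needed while at most $k(1-p)$ is available.

**Theorem 1 (Identification threshold).**

*(i) Under A2, A3, A4-1 and A5 with $p>0$ and $G\le\infty$, the identified set has at most*

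$$1+\frac{k(1-p)}{Tp}$$

*elements. In particular, $\beta_0$ is point identified if $p>k/(T+k)$.*

*(ii) Let $p\le k/(T+k)$. Suppose that $\mathcal L$ contains the column space of a $T\times k$ matrix in which any $k$ rows are linearly independent. Let $f$ be a positive density with Lipschitz logarithm and with a characteristic function that is nonzero almost everywhere. Then there are two structures with different slopes and the same distribution of $(X,y)$. Both satisfy A2, A3, A4-2 and A5 with $\Gamma=\{0\}$. In both, each $\epsilon_t$ has density $f$ and is independent of $(x_t,\alpha)$.*

The condition on $\mathcal L$ in part (ii) holds for ordinary fixed effects, polynomial trends and interactive effects. The density $f$ may be logistic, Laplace or Student. Thus the threshold cannot be lowered even by a researcher who knows that the errors have one of these distributions. For ordinary fixed effects, the regressor in the counterexample has a familiar form: it is a unit component plus an independent period component. Part (ii) concerns the model as a whole, and a smaller share may suffice for particular regressor distributions.

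The proof of part (i) compares structures only through the distributions of $(x_t,y_t)$, period by period. It therefore also covers count data. Suppose that $y_t$ in (1) is latent and that, given $(x_t,y_t)$, we observe a Poisson variable $N_t$ with mean $e^{y_t}$. For $z\in[0,1]$ we have $\mathbb E(z^{N_t}\mid x_t)=\mathbb E(\exp\{-(1-z)e^{y_t}\}\mid x_t)$. This Laplace transform determines the distribution of $(x_t,y_t)$, so part (i) applies unchanged.

### 2.3 Estimation and inference

Let $G<\infty$. For a bounded continuous function $\Psi$ on a Euclidean space, define

$$\|\Psi\|=\sup_\theta\big(\mathbb E|\Psi(N\theta)|^2\big)^{1/2},$$

where the expectation is over a scalar standard normal variable $N$. This norm does not increase when $\Psi$ is composed with a linear map or multiplied by a function of modulus at most one. It controls an empirical characteristic function in all directions and at all scales.

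**Lemma 2 (Sampling error).** *Let $Z_1,\dots,Z_n$ be independent vectors in $\mathbb R^m$. Let $\widehat\Phi$ be their empirical characteristic function, and let $\Phi=\mathbb E\widehat\Phi$. There is a universal constant $c_0$ such that, for every $z>0$,*

$$\Pr\big(\|\widehat\Phi-\Phi\|>c_0\sqrt{m/n}+z\big)\le e^{-nz^2/2}.$$

Fix $\tau\in(0,1)$ and set

$$\delta_n=c_0\sqrt{T(d+2)/n}+\sqrt{2\log(2/\tau)/n}. \tag{3}$$

A *candidate* for the effects is a list $W=(W_1,\dots,W_n)$ of probability distributions on a common subspace in $\mathcal L$. Its homogeneous share is

$$\operatorname{sh}(W)=\max_{|\tilde\Gamma|\le G}\ \frac1n\sum_i W_i(\tilde\Gamma).$$

For $(u,v)\in\mathbb R\times\mathbb R^d$, define

$$\widehat\phi_{t,b}(u,v)=\frac1n\sum_i e^{\mathrm i\{u(y_{it}-x_{it}'b)+v'x_{it}\}},\qquad 
\psi_{t,W}(u,v)=\frac1n\sum_i\int e^{\mathrm i(ua_t+v'x_{it})}\,W_i(da).$$

At the true slope and effects, the population versions of these functions differ by the factor $\chi_t(u)$, which does not involve $v$. Cross-multiplying removes that factor and leads to the discrepancy

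$$D(b,W)=\max_t\big\|\widehat\phi_{t,b}(u,v)\,\psi_{t,W}(u,0)-\widehat\phi_{t,b}(u,0)\,\psi_{t,W}(u,v)\big\|.$$

The largest homogeneous share compatible with a slope $b$ is

$$\widehat p(b)=\sup\{\operatorname{sh}(W):D(b,W)\le4\delta_n\},\qquad \sup\varnothing=0. \tag{4}$$

The *sparsest-effects estimator* is any $\widehat\beta$ with $\widehat p(\widehat\beta)\ge\sup_b\widehat p(b)-\delta_n$. It does not use $p$. A researcher who maintains a lower bound $p$ can also report the set

$$CS_n(p)=\{b:\widehat p(b)\ge p-\delta_n\}.$$

The error distributions enter the bounds only through

$$\eta_n(U)=\max_t\left(\frac1{2U}\int_{-U}^U\min\left\{1,\frac{\delta_n^2}{|\chi_t(u)|^2}\right\}du\right)^{1/2},$$

which measures the sampling noise at frequencies up to $U$ after deconvolution.

**Theorem 2 (Finite-sample estimation and inference).** *Let A1, A2 and A5 hold with $G<\infty$. The following statements hold together on an event of probability at least $1-\tau$.*

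*(i) $\beta_0\in CS_n(p)$.*

*(ii) Suppose also that A4-2 holds and that $p\ge p_*>k/(T+k)$. There are constants $c,C>0$, depending only on $(p_*,G,M,T,k)$, with the following property. For $b=\widehat\beta$ and for every $b\in CS_n(p)$, and for every $U>0$ with $\eta_n(U)\le c$,*

$$|b-\beta_0|\le\frac CU. \tag{5}$$

*If $G=1$, then moreover*

$$|b-\beta_0|\le C\,\frac{1-p+\eta_n(U)}{U}. \tag{6}$$

Let $\tau=\tau_n\to0$ with $\log(1/\tau_n)=o(n)$, so that $\delta_n\to0$. Under A3, dominated convergence gives $\eta_n(U)\to0$ for each fixed $U$. Since $U$ is arbitrary, (5) has the following consequence.

**Corollary 1 (Consistency up to the threshold).** *Let A1, A2, A3, A4-2 and A5 hold with $G<\infty$ and $p\ge p_*>k/(T+k)$, and choose $\tau_n$ as above. Then $\widehat\beta\xrightarrow{p}\beta_0$, uniformly over all such structures with given $(p_*,G,M)$ and given marginal error distributions.*

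The procedure never has to decide which units are homogeneous. As a result, the uniformity covers nonzero effects that drift toward zero, which is the case that causes trouble for inference after selection (Leeb and Pötscher, 2005).

The proof of Theorem 2 uses independence across units but not identical distributions. It therefore covers nonrandom effects, provided that the other assumptions are imposed on the average of the $n$ unit distributions.

### 2.4 Choice of tolerance

Given $G$, the only tuning parameter is $\delta_n$. There is no bandwidth, because Theorem 2 holds for all $U$ at once. Formula (3) involves neither the scale of the data nor the size of the effects. I have not computed the constant $c_0$. Its value is not needed for consistency or asymptotic coverage, since any $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$ corresponds to a sequence $\tau_n$ allowed in Corollary 1.

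When $G=1$ and $L$ is known, a common shift of all the $W_i$ leaves $D$ unchanged, so the common effect can be placed at zero. For each $b$, problem (4) then maximizes the linear function $n^{-1}\sum_iW_i(\{0\})$ over a convex set. This problem is infinite-dimensional, and I do not study its discretization.

## 3 Optimal rates and the role of the error assumptions

In this section $G=1$, and some member of $\mathcal L$ contains $\iota$. Let $\Lambda:[0,\infty)\to[2,\infty)$ be continuous and strictly increasing. Suppose that, for some $c_\Lambda\in(0,1]$,

$$\Lambda(\lambda U)\ge c_\Lambda\lambda^2\Lambda(U)\quad\text{for all }\lambda,U\ge1. \tag{7}$$

Fix $M\ge(Td)^{3/2}$. Let $\mathcal P(\rho,\Lambda)$ be the class of structures that satisfy A2 and A4-2, have $\Pr(\alpha\ne0)\le\rho$, and have $|\chi_t(u)|\ge1/\Lambda(|u|)$ for all $t$ and $u$. Define $U_n$ and $r_n$ by

$$\Lambda(U_n)=\max\{\Lambda(1),\rho\sqrt n\},\qquad r_n=\frac1{\sqrt n}+\frac{\rho}{U_n}.$$

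**Theorem 3 (Minimax rate).** *In the setting above, let A1 hold and fix $p_*>k/(T+k)$ and $\tau\in(0,1)$. There are positive constants $c,C,n_0$ such that, for all $n\ge n_0$ and all $\rho\in[0,1-p_*]$,*

$$\sup_{\mathcal P(\rho,\Lambda)}\Pr\big(|\widehat\beta-\beta_0|>Cr_n\big)\le\tau,
\qquad
\inf_{\tilde\beta}\sup_{\mathcal P(\rho,\Lambda)}\Pr\big(|\tilde\beta-\beta_0|\ge cr_n\big)\ge\frac38 .$$

*The infimum is over all estimators.*

Since $\widehat\beta$ depends on neither $\rho$ nor $\Lambda$, it attains all of these rates. The two standard cases are as follows, with $A\ge2$ and $B>0$.

| Envelope $\Lambda(U)$ | Examples | Order of $r_n$ |
|---|---|---|
| $A\exp(BU^\nu)$, $\nu>0$ | normal ($\nu=2$), logistic ($\nu=1$) | $n^{-1/2}+\rho\,\{\log(e+n\rho^2)\}^{-1/\nu}$ |
| $A(1+U)^\nu$, $\nu\ge2$ | Laplace ($\nu=2$) | $n^{-1/2}+\rho^{1-1/\nu}n^{-1/(2\nu)}$ |

For $\nu=2$, the first row is the rate that Kotekal and Gao (2024) obtain for a Gaussian location parameter. By (7), the root-$n$ rate is attainable uniformly over any of these classes if and only if $n\rho=O(\sqrt n)$. The theorem concerns the worst case over a class, and a particular error distribution may permit a faster rate.

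The last result explains why I impose A2 and A3. Part (b) is a panel version of an obstruction noted for location models by Diakonikolas, Iakovidis, Kane, and Liu (2026).

**Proposition 1 (Failure under weaker error assumptions).** *Consider ordinary fixed effects, any $T$ and any $p<1$, and maintain A4-2 and A5 with $\Gamma=\{0\}$. There are two structures with different slopes and the same distribution of $(X,y)$ in each of the following cases:*

*(a) A3 holds, and A2 is replaced by $\mathbb E(\epsilon_t\mid x_t,\alpha)=0$ for each $t$.*

*(b) A2 holds, and A3 is dropped.*

Both lower bounds rest on the following lemma. It hides a time-invariant effect in a panel whose observations are independent over time.

**Lemma 3 (Hidden effects).** *Let $(a,z)$ be a random pair, where $a$ is scalar with distribution $P_a$ and $P_a(\{0\})>0$. Let $Q$ be the distribution of $z$, and let $Q_s$ be its conditional distribution given $a=s$. Suppose that $Q_s\le R(s)Q$ for $s\neq0$ and that $\int_{s\ne0}R(s)^T\,P_a(ds)\le1$. Then there is a random vector $(a,z_1,\dots,z_T)$ in which each $(a,z_t)$ is distributed as $(a,z)$ and $z_1,\dots,z_T$ are independent.*

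## 4 Concluding remarks

With continuous regressors and errors that satisfy A2 and A3, sparsity identifies the slope of a short panel well before the nonzero effects become rare. A repeated observation lowers the required homogeneous share from $k/(T+k)$ to $k/(T+k+1)$. Under the conditions of Corollary 1, the same share suffices for consistent estimation. Precision is another matter. Over the classes of Section 3 and at any fixed $T$, a uniform root-$n$ rate still requires $O(\sqrt n)$ nonzero effects.

Several questions remain open. I have shown that the bound on the size of the identified set is attained at the threshold, but not that it is attained for smaller shares. The results do not cover discrete regressors or error distributions that depend on the current regressors. The constants in Theorem 2 are likely to be conservative, and I provide neither a limit distribution nor numerical evidence.

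## A Proofs of the main results

All counterexamples are written for $d=1$. For $d>1$, add regressors that are uniform on $[-1,1]$, independent of one another and of everything else, and that have zero coefficients.

### A.1 Proof of Lemma 1

Let $\chi_t$ and $\tilde\chi_t$ be the characteristic functions of the two errors. Compute the characteristic functions of $y_t-x_t'b$ and of $y_t-x_t'(b+g)$ under each structure. By A2,

$$\chi_t(u)\,\mathbb Ee^{\mathrm iu\alpha_t}=\tilde\chi_t(u)\,\mathbb Ee^{\mathrm iu(\tilde\alpha_t+\tilde x_t'g)},\qquad
\chi_t(u)\,\mathbb Ee^{\mathrm iu(\alpha_t-x_t'g)}=\tilde\chi_t(u)\,\mathbb Ee^{\mathrm iu\tilde\alpha_t}.$$

Multiply the first equation by $\mathbb Ee^{\mathrm iu\tilde\alpha_t}$ and the second by $\mathbb Ee^{\mathrm iu(\tilde\alpha_t+\tilde x_t'g)}$. The right sides become equal. Hence the characteristic functions of the two sides of (2) agree wherever $\chi_t(u)\neq0$. By A3 and continuity, they agree everywhere. ∎

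### A.2 Proof of Theorem 1

**Part (i).** For a real random variable $V$, let $\operatorname{at}(V)$ be the total mass of the atoms of its distribution. A convolution is atomless if either factor is atomless, and it is discrete if both factors are discrete. Splitting each distribution into these two parts shows that

$$\operatorname{at}(V+\tilde V)=\operatorname{at}(V)\operatorname{at}(\tilde V)\quad\text{for independent }V,\tilde V.$$

Let $b_1,\dots,b_J$ be distinct points of the identified set, with $J\ge2$. Let $(X^j,\alpha^j)$, $L^j$ and $\Gamma^j$ belong to a structure with slope $b_j$. For $l\ne j$, put

$$V_{jlt}=\alpha_t^j-(x_t^j)'(b_l-b_j),\qquad a_{jlt}=\operatorname{at}(V_{jlt}).$$

Lemma 1 and A5 give $a_{jlt}a_{ljt}=\operatorname{at}(\alpha^j_t)\operatorname{at}(\alpha^l_t)\ge p^2$. Therefore $a_{jlt}+a_{ljt}\ge2p$, and

$$\sum_j\sum_{l\ne j}\sum_t a_{jlt}\ge J(J-1)Tp. \tag{8}$$

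Now fix $j$. Let $E_{lt}$ be the event that $V_{jlt}$ falls in the countable set of its atoms, so that $\Pr(E_{lt})=a_{jlt}$. Each of the following events forces a nontrivial linear combination of $X^j$ into a fixed countable set. By A4-1, each has probability zero.

1. $E_{lt}\cap\{\alpha^j\in\Gamma^j\}$. The combination is $(x^j_t)'(b_l-b_j)$.
2. $E_{lt}\cap E_{l't}$ with $l\ne l'$. The combination is $(x^j_t)'(b_l-b_{l'})$.
3. $\bigcap_{t\in S}E_{l_t t}$, where $S$ is a set of $k+1$ periods and each $l_t\ne j$. Since $\dim L^j\le k$, some nonzero $\xi\in\mathbb R^T$ supported on $S$ is orthogonal to $L^j$. The combination is $\sum_{t\in S}\xi_t(x_t^j)'(b_{l_t}-b_j)=-\sum_{t\in S}\xi_tV_{jl_tt}$.

Thus, almost surely, at most $k$ of the events $E_{lt}$ occur, and none occurs when $\alpha^j\in\Gamma^j$. Taking expectations gives $\sum_{l\ne j}\sum_ta_{jlt}\le k(1-p)$. Sum over $j$ and compare with (8) to obtain $(J-1)Tp\le k(1-p)$.

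**Part (ii).** It is enough to treat $p=k/(T+k)$. Let $F_1',\dots,F_T'$ be the rows of the matrix in the statement, and let $L$ be its column space.

*Step 1: regressors and effects.* Let $\zeta_0,\dots,\zeta_T$ be independent and uniform on $[-1,1]^k$, and set

$$x_t=F_t'(\zeta_0+\zeta_t).$$

The $x_t$ are bounded. Given $\zeta_0$, they are independent with bounded densities. Hence A4-2 holds for some $M$.

For a set $S$ of $k$ periods, let $\ell^S$ be the unique element of $L$ with $\ell^S_s=x_s$ for all $s\in S$. Put $\ell^\varnothing=0$. If $|S|=k$ and $t\notin S$, write $F_t=\sum_{s\in S}\xi_sF_s$. Then

$$\ell_t^S=F_t'\zeta_0+\omega,\qquad x_t-\ell^S_t=F_t'\zeta_t-\omega,\qquad\text{where }\omega=\sum_{s\in S}\xi_sF_s'\zeta_s .$$

The variable $\omega$ is symmetric and independent of $(\zeta_0,\zeta_t)$. Exchanging $\zeta_0$ with $\zeta_t$ and changing the sign of $\omega$ gives

$$(x_t,\ell_t^S)\overset d=(x_t,x_t-\ell_t^S). \tag{9}$$

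Now let $S$ be random and independent of the $\zeta$'s. It is empty with probability $p$, and otherwise it is uniform over the sets of $k$ periods. The pair $(\ell^S_t,x_t-\ell^S_t)$ equals $(0,x_t)$ when $S=\varnothing$, and it equals $(x_t,0)$ when $t\in S$. These two events are equally likely, because $(1-p)k/T=p$. So (9) holds for the random set $S$ and for every $t$.

Let $\tilde S$ be a copy of $S$, independent of $S$ and of the $\zeta$'s. For a small $h>0$, define

$$\alpha=h\ell^S,\qquad\tilde\alpha=-h\ell^{\tilde S},\qquad A_t=\alpha_t,\qquad B_t=hx_t+\tilde\alpha_t .$$

Up to null sets, $\{\alpha=0\}=\{S=\varnothing\}$ and $\{\tilde\alpha=0\}=\{\tilde S=\varnothing\}$. By (9), $(x_t,A_t)\overset d=(x_t,B_t)$.

*Step 2: outcomes.* Let $\bar f_t(y)=\mathbb E[f(y-A_t)\mid x_t]=\mathbb E[f(y-B_t)\mid x_t]$, and define

$$f^*_t(y)=\bar f_t(y)+\frac{1\{\tilde S=\varnothing\}}p\big[f(y-A_t)-\bar f_t(y)\big]+\frac{1\{S=\varnothing\}}p\big[f(y-B_t)-\bar f_t(y)\big].$$

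This function integrates to one. The variables $A_t$ and $B_t$ are bounded by a multiple of $h$, and $\log f$ is Lipschitz. For small $h$, both $f(y-A_t)$ and $f(y-B_t)$ are therefore at least $(1-p/2)\bar f_t(y)$ for all $y$. Hence $f^*_t\ge0$. Given $(\zeta_0,\dots,\zeta_T,S,\tilde S)$, draw the $y_t$ independently with densities $f_t^*$.

The density of $y_t$ given $(x_t,\alpha)$ is $\mathbb E[f_t^*(y)\mid x_t,\alpha]$. The second term of $f_t^*$ has conditional mean $f(y-A_t)-\bar f_t(y)$, because $\tilde S$ is independent of $(x_t,\alpha)$. The third term is zero when $\alpha\ne0$. When $\alpha=0$, its conditional mean is zero, because $S$ is independent of $(x_t,B_t)$. The conditional density is thus $f(y-A_t)$. In other words, $y_t-\alpha_t$ has density $f$ and is independent of $(x_t,\alpha)$.

The same calculation with $S$ and $\tilde S$ exchanged shows that $y_t-hx_t-\tilde\alpha_t$ has density $f$ and is independent of $(x_t,\tilde\alpha)$. The same vector $(X,y)$ therefore satisfies the model with slope $0$ and effects $\alpha$, and with slope $h$ and effects $\tilde\alpha$. ∎

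### A.3 Proof of Lemma 2

In this proof $C$ denotes universal constants. I use two published results.

- A class of sets with VC index $V$ has $L_2(Q)$ covering numbers with $\log\mathcal N(\varepsilon)\le CV\log(2/\varepsilon)$, for every probability measure $Q$ and every $\varepsilon\in(0,1)$ (van der Vaart and Wellner, 1996, Theorem 2.6.4).
- Let $\sigma_i$ be independent random signs, let $\mathcal A$ be a finite set of arrays $(a_{ij})_{i<j}$, and let $a^0\in\mathcal A$. Then $\mathbb E\max_{a\in\mathcal A}|\sum_{i<j}\sigma_i\sigma_ja_{ij}|\le C|a^0|+C\int_0^\infty\log\mathcal N(\mathcal A,|\cdot|,\varepsilon)\,d\varepsilon$ (de la Peña and Giné, 1999, Corollary 5.1.8).

Write $\Delta=\|\widehat\Phi-\Phi\|$. Symmetrization and Jensen's inequality give

$$\mathbb E\Delta\le\frac2n\Big(n+2\,\mathbb E\sup_\theta\sum_{i<j}\sigma_i\sigma_j\,e^{-\{\theta'(Z_i-Z_j)\}^2/2}\Big)^{1/2}.$$

We have $e^{-s^2/2}=\Pr(R\ge|s|)$ for a Rayleigh variable $R$. After rescaling $\theta$ by $R$, the supremum is at most

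$$\sup_\theta\sum_{i<j}\sigma_i\sigma_j1\{|\theta'(Z_i-Z_j)|\le1\}.$$

The sets $\{z:|\theta'z|\le1\}$ are intersections of two half-spaces, so their VC index is at most $Cm$. Condition on the $Z_i$ and apply the two results, with $Q$ the empirical distribution of the differences $Z_i-Z_j$. The Euclidean distance between two arrays is at most $n$ times their $L_2(Q)$ distance. The expected supremum is therefore at most $Cn+Cnm\int_0^1\log(2/\varepsilon)\,d\varepsilon\le Cnm$. Hence $\mathbb E\Delta\le c_0\sqrt{m/n}$.

Changing one $Z_i$ changes $\Delta$ by at most $2/n$. The bounded differences inequality now gives the result. ∎

### A.4 Proof of Theorem 2

Write $\delta=\delta_n$. Apply Lemma 2 to $Z_i=(X_i,\alpha_i,\epsilon_i)$, and apply Hoeffding's inequality to $1\{\alpha_i\in\Gamma\}$. With probability at least $1-\tau$,

$$\|\widehat\Phi-\Phi\|\le\delta\quad\text{and}\quad\frac1n\sum_i1\{\alpha_i\in\Gamma\}\ge p-\delta. \tag{10}$$

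Fix a sample that satisfies (10). The rest of the argument is deterministic, so it covers every choice of $\widehat\beta$.

Let $\mu_t(u,v)=\mathbb Ee^{\mathrm i(u\alpha_t+v'x_t)}$. By A2 and (10), for every $g\in\mathbb R^d$,

$$\big\|\widehat\phi_{t,\beta_0+g}(u,v)-\chi_t(u)\mu_t(u,v-ug)\big\|\le\delta. \tag{11}$$

**Step 1: coverage.** Let $W^0_i$ be the point mass at $\alpha_i$. Then $\|\psi_{t,W^0}-\mu_t\|\le\delta$. If the four factors in $D(\beta_0,W^0)$ are replaced by their population versions, the result is zero. Each replacement changes the norm by at most $\delta$. Hence $D(\beta_0,W^0)\le4\delta$ and $\widehat p(\beta_0)\ge p-\delta$. This proves (i). It also gives $\widehat p(\widehat\beta)\ge p-2\delta$.

**Step 2: an approximate cross-relation.** Fix $p_1$ and $p_2$ with $k/(T+k)<p_2<p_1<p_*$. Take $c<1$ with $3c\le p_*-p_1$; I reduce $c$ further below. Fix $U$ with $\eta:=\eta_n(U)\le c$. Since $|\chi_t|\le1$ and $c<1$, we have $\delta\le\eta$.

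Let $b$ satisfy $\widehat p(b)\ge p-2\delta$. This covers $\widehat\beta$ and all of $CS_n(p)$. Choose a candidate $W$ with $D(b,W)\le4\delta$ that gives average mass at least $p-3\delta\ge p_1$ to a set $\tilde\Gamma$ of at most $G$ points. We may assume that $g=b-\beta_0\ne0$. Put $w=g/|g|$ and $\gamma=U|g|$, and define

$$H_t(u,v)=\mu_t(u,v-ug)\,\psi_{t,W}(u,0)-\mu_t(u,-ug)\,\psi_{t,W}(u,v).$$

By (11), $\|\chi_tH_t\|\le6\delta$. Since $|H_t|\le2$,

$$|H_t|\le\min\{1,\delta/|\chi_t|\}\,\big(2+|\chi_tH_t|/\delta\big).$$

The standard normal density exceeds $0.24$ on $[-1,1]$. The Cauchy–Schwarz inequality therefore gives, for every $v\in\mathbb R^d$,

$$\int_{-1}^1|H_t(sU,sv)|\,ds\le\sqrt2\,\eta\,\big(2\sqrt2+6/\sqrt{0.24}\big)\le22\eta. \tag{12}$$

**Step 3: proof of (5).** Draw $(X,\alpha)$ from the population. Independently, draw $I$ uniformly from $\{1,\dots,n\}$, set $\tilde X=X_I$, and draw $\tilde\alpha$ from $W_I$. Define

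$$Y_t=U(\alpha_t+\tilde\alpha_t),\qquad V_t=U(\alpha_t-x_t'g),\qquad\tilde V_t=U(\tilde\alpha_t+\tilde x_t'g).$$

Then $H_t(sU,sUg)$ is the difference between the characteristic functions of $Y_t$ and $V_t+\tilde V_t$ at $s$. There is a set $\Sigma_t$ of at most $G^2$ points with $\Pr(Y_t\in\Sigma_t)\ge p_1^2$. Let $\Sigma_t^r$ be its closed $r$-neighborhood.

*Smoothing.* Let $\omega$ be an independent variable with density $(1-\cos z)/(\pi z^2)$. Its characteristic function is $(1-|s|)_+$, and $\Pr(|\omega|>r)\le2/r$. By Fourier inversion and (12), the densities of $Y_t+\omega$ and $V_t+\tilde V_t+\omega$ differ by at most $4\eta$ everywhere. The set $\Sigma_t^r$ has length at most $2rG^2$. Consequently,

$$p_1^2-\frac2r\le\Pr(Y_t+\omega\in\Sigma_t^r)\le\Pr(V_t+\tilde V_t\in\Sigma_t^{2r})+\frac2r+8rG^2\eta. \tag{13}$$

*Heavy cells.* Partition the line into half-open cells of length $r$, and let $\vartheta\in(0,1)$. Let $\mathcal H_t$ be the union of the cells that $V_t$ enters with probability greater than $\vartheta$. There are at most $1/\vartheta$ such cells. Put $q_t=\Pr(V_t\in\mathcal H_t)$, and define $\tilde{\mathcal H}_t$ and $\tilde q_t$ in the same way from $\tilde V_t$.

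Given $\tilde V_t$, the set $\Sigma_t^{2r}-\tilde V_t$ meets at most $5G^2$ cells. Hence the event $\{V_t+\tilde V_t\in\Sigma_t^{2r},\ V_t\notin\mathcal H_t\}$ has probability at most $5G^2\vartheta$. The same bound holds with the two variables exchanged. Independence and (13) give

$$q_t\tilde q_t\ge p_1^2-\frac4r-10G^2\vartheta-8rG^2\eta .$$

Fix $r$ and $\vartheta$ with $4/r+10G^2\vartheta\le(p_1^2-p_2^2)/2$. Reduce $c$ so that $8rG^2c\le(p_1^2-p_2^2)/2$. Then $q_t\tilde q_t\ge p_2^2$, and so

$$q_t+\tilde q_t\ge2p_2\quad\text{for every }t. \tag{14}$$

*Counting.* Let $\xi\in\mathbb R^{Td}$ be a unit vector. The indicator of an interval of length $\ell$ centered at $z_0$ is at most $e^{1/2}\exp\{-2(z-z_0)^2/\ell^2\}$, which equals $e^{1/2}\mathbb Ee^{2\mathrm iN(z-z_0)/\ell}$. By A4-2 and (10), each of $\xi'X$ and $\xi'\tilde X$ therefore falls in that interval with probability at most $3(M\ell+\delta)$.

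Apply this bound to two kinds of events.

1. If $\alpha\in\Gamma$ and $V_t\in\mathcal H_t$, then $x_t'w$ lies in one of at most $G/\vartheta$ fixed intervals of length $r/\gamma$.
2. Let $S$ be a set of $k+1$ periods, and let $\xi\in\mathbb R^T$ be a unit vector that is supported on $S$ and orthogonal to $L$. If $V_t\in\mathcal H_t$ for all $t\in S$, then $\sum_t\xi_tx_t'w=-\gamma^{-1}\sum_t\xi_tV_t$ lies in one of at most $\vartheta^{-(k+1)}$ fixed intervals of length $r\sqrt T/\gamma$.

Outside these events, $\sum_t1\{V_t\in\mathcal H_t\}\le k\,1\{\alpha\notin\Gamma\}$. Hence

$$\sum_tq_t\le k(1-p_2)+C_1(\gamma^{-1}+\delta),$$

where $C_1$ depends only on $(r,\vartheta,G,M,T,k)$. The same argument, with $\tilde\Gamma$ and the subspace that carries $W$, gives the same bound for $\sum_t\tilde q_t$. By (14),

$$0<\sigma:=Tp_2-k(1-p_2)\le C_1(\gamma^{-1}+\delta).$$

Reduce $c$ so that $C_1c\le\sigma/2$. Then $\gamma\le C_2:=2C_1/\sigma$, which is (5).

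**Step 4: proof of (6).** Let $G=1$. Shifting $\alpha$ or $\tilde\alpha$ by a constant does not change $|H_t|$. We may therefore assume that each of them is zero with probability at least $1-\bar\rho$, where $\bar\rho=1-p+3\delta$.

Fix $t$, and let $\varphi$ and $\widehat\varphi$ be the population and empirical characteristic functions of $x_t$. Then $|\mu_t(u,v)-\varphi(v)|\le2\bar\rho$ and $|\psi_{t,W}(u,v)-\widehat\varphi(v)|\le2\bar\rho$. Put $Z=x_t'w$ and

$$\Omega(s)=\mathbb Ee^{\mathrm is(1-\gamma)Z}-\mathbb Ee^{-\mathrm is\gamma Z}\,\mathbb Ee^{\mathrm isZ}.$$

It follows that $|H_t(sU,sw)-\Omega(s)|\le8\bar\rho+|\widehat\varphi(sw)-\varphi(sw)|$. By (10) and (12),

$$\int_{-1}^1|\Omega(s)|\,ds\le22\eta+16\bar\rho+3\delta\le16(1-p)+73\eta. \tag{15}$$

Let $Z^*$ be an independent copy of $Z$. Then

$$\Omega(s)=2\,\mathbb E\left[e^{\mathrm is(1-\gamma)(Z+Z^*)/2}\,\sin\frac{s\gamma(Z-Z^*)}2\,\sin\frac{s(Z-Z^*)}2\right].$$

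The inequalities $|e^{\mathrm iz}-1|\le|z|$ and $|z^{-1}\sin z-1|\le|z|$ give

$$\big|\Omega(s)-\gamma s^2\operatorname{Var}(Z)\big|\le\tfrac12\gamma(1+\gamma)|s|^3\,\mathbb E(|Z|+|Z^*|)^3\le4M(1+C_2)\gamma|s|^3 .$$

A variable with density at most $M$ has variance at least $1/(12M^2)$. Hence there is an $s_0\in(0,1]$, depending only on $M$ and $C_2$, such that $|\Omega(s)|\ge\gamma s^2/(24M^2)$ for $|s|\le s_0$. Substituting into (15) gives $\gamma\le C(1-p+\eta)$, which is (6). ∎

### A.5 Proof of Lemma 3

Given $a=s\ne0$, draw $(z_1,\dots,z_T)$ from $Q_s^{\otimes T}$. Given $a=0$, draw it from

$$\Pi=\frac1{P_a(\{0\})}\Big[Q^{\otimes T}-\int_{s\ne0}Q_s^{\otimes T}\,P_a(ds)\Big].$$

This measure is nonnegative by the conditions on $R$. It has total mass one, and each of its marginals equals $Q_0$. So each $(a,z_t)$ has the required distribution. The unconditional distribution of $(z_1,\dots,z_T)$ is $Q^{\otimes T}$. ∎

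### A.6 Proof of Theorem 3

**Upper bound.** Write $\delta_n=C_\tau/\sqrt n$. On $\mathcal P(\rho,\Lambda)$ we have $\eta_n(U)\le C_\tau\Lambda(U)/\sqrt n$. Let $c$ be the constant of Theorem 2. Choose $\lambda\ge1$ with $C_\tau/(c_\Lambda\lambda^2)\le c$, and apply (6) with $p=1-\rho$.

If $U_n\le\lambda$, take $U=1$. This is allowed for $n\ge n_0$, and the bound is a multiple of $\rho+n^{-1/2}\le\lambda r_n$. If $U_n>\lambda$, take $U=U_n/\lambda$. By (7), $\Lambda(U)\le\rho\sqrt n/(c_\Lambda\lambda^2)$, so $\eta_n(U)\le c\rho$. The bound is then a multiple of $\rho/U_n$.

**Lower bound.** I use the two-point argument. Suppose that two structures have slopes at distance $h$, and that the Kullback–Leibler divergence between their samples is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. Every estimator then has error at least $h/2$ with probability at least $3/8$ under one of the two structures.

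In all the structures below, the $x_t$ are independent and uniform on $[-1,1]$. Thus A4-2 holds with the stated $M$.

*Step 1: the term $n^{-1/2}$.* Take $\alpha=0$ and Laplace errors that are independent over time and of $X$, with scale $\sigma$ given by $\sigma^2=c_\Lambda/2$. We have $\Lambda(u)\ge\max\{2,c_\Lambda u^2\}\ge1+\sigma^2u^2$, so these errors belong to the class. For slopes $0$ and $h$, the divergence is at most $nTh^2/(2\sigma^2)$. The choice $h=\sigma/(2\sqrt{nT})$ gives a lower bound of order $n^{-1/2}$.

This proves the claim when $\rho\sqrt n<\Lambda(1)$. From now on, assume that $\Lambda(U_n)=\rho\sqrt n\ge2$.

*Step 2: two models for one period.* For $\kappa\in[0,1/4]$, let $f=(1-\kappa)f_1+\kappa f_2$. Here $f_2$ is the standard Laplace density, and $f_1$ is the convolution of the standard Cauchy density with $(1-\cos z)/(\pi z^2)$. The characteristic function of $f$ is

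$$\widehat f(s)=(1-\kappa)(1-|s|)_+e^{-|s|}+\frac\kappa{1+s^2}.$$

The density $f$ lies between two positive multiples of $(1+y^2)^{-1}$, uniformly in $\kappa$. Hence $f(y-s)\le C_3(1+s^2)f(y)$ for all $y$ and $s$, where $C_3$ is universal.

Let $K$ be a real Schwartz function whose Fourier transform equals one on $[-1,1]$. Let $q$ be the density proportional to $(1+s^2)^{-T-1}$. Put $\varrho=\rho_0\rho$ and $h=c_2\varrho$, where $\rho_0\le1/2$ and $c_2\le1$ are positive constants, chosen below, that depend only on $T$. In both models, $x$ is uniform on $[-1,1]$, the error $\epsilon$ has density $f$ and is independent of $(x,a)$, and $\Pr(a=0\mid x)=1-\varrho$.

- In model 1, $y=hx+a+\epsilon$. The effect is independent of $x$, and its nonzero part has density $\varrho q$.
- In model 0, $y=a+\epsilon$. Given $x$, the nonzero part of the effect has density
$$m(s\mid x)=\varrho\,q(s-hx)+(1-\varrho)\{K(s-hx)-K(s)\}.$$

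The function $m(\cdot\mid x)$ integrates to $\varrho$. On $[s-1,s+1]$, both $|q'|$ and $|K'|$ are at most a multiple of $q(s)$. For small $c_2$ we therefore have $\varrho q/2\le m\le3\varrho q/2$, so model 0 is well defined.

Let $p_0(y\mid x)$ and $p_1(y\mid x)$ be the conditional densities of $y$ in the two models. Since $K*f_1=f_1$,

$$p_1(y\mid x)-p_0(y\mid x)=(1-\varrho)\,\kappa\,\{\Xi(y-hx)-\Xi(y)\},\qquad\Xi=f_2-K*f_2 .$$

The function $\Xi$ is Lipschitz, and $|\Xi'(y)|$ is at most a multiple of $(1+y^2)^{-1}$. Also, $p_0(y\mid x)\ge f(y)/2$. Hence, for a constant $C_4$ and every $x$,

$$\int\frac{(p_1-p_0)^2}{p_0}\,dy\le C_4\,\kappa^2h^2 . \tag{16}$$

*Step 3: from one period to $T$ periods.* Let $z=(x,y)$. In both models, the bounds on $f$ and $m$ give $Q_s\le6C_3(1+s^2)Q$ for $s\neq0$. The integral in Lemma 3 is then at most

$$\tfrac32\,\varrho\,(6C_3)^T\int(1+s^2)^Tq(s)\,ds,$$

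which is at most one for small $\rho_0$. Lemma 3 gives two panel structures with $\alpha=a\iota$ that satisfy A2. In each of them, the pairs $(x_t,y_t)$ are independent over time.

By (16), the divergence between the two samples is at most $nTC_4\kappa^2\rho^2$. Set $\kappa=c_1/(\rho\sqrt n)$, where $c_1\le1/2$ and $TC_4c_1^2\le1/8$. Then $\kappa\le1/4$, and the divergence is at most $1/8$.

*Step 4: rescaling.* Divide the outcomes, effects, errors and slopes by $\lambda U_n$, where now $\lambda\ge8$ and $c_1c_\Lambda\lambda^2\ge65$. The divergence does not change. The errors have characteristic function $\chi(u)=\widehat f(s)$ with $s=u/(\lambda U_n)$.

If $|s|\le1/8$, then $\chi(u)\ge\frac34\cdot\frac78e^{-1/8}>\frac12\ge1/\Lambda(|u|)$. If $|s|>1/8$, then (7) gives

$$\chi(u)\Lambda(|u|)\ge\frac{\kappa}{65s^2}\cdot c_\Lambda\lambda^2s^2\rho\sqrt n=\frac{c_1c_\Lambda\lambda^2}{65}\ge1 .$$

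Both structures therefore belong to $\mathcal P(\rho,\Lambda)$. Their slopes differ by $c_2\rho_0\rho/(\lambda U_n)$. Together with Step 1, this proves the lower bound. ∎

### A.7 Proof of Proposition 1

**Part (a).** Choose $\rho>0$ with $\rho\le1-p$ and $\rho(2e^2)^T\le1$. Let $x$ be uniform on $[-1,1]$. Let $y-\rho x$ be independent of $x$, with standard Laplace density $f$. Define an effect $a\in\{-1,0,1\}$ by

$$\Pr(a=\pm1\mid x,y)=\frac{\rho(1\pm x)}2\,\frac{f(y\mp1)}{f(y-\rho x)} .$$

These two probabilities sum to at most $\rho e^2\le1$. We have $\Pr(a=\pm1\mid x)=\rho(1\pm x)/2$ and $\mathbb E(y\mid x,a=\pm1)=\pm1$. It follows that $\Pr(a=0)=1-\rho$ and that $\mathbb E(y1\{a=0\}\mid x)=\rho x-\rho x=0$. Thus $\mathbb E(y-a\mid x,a)=0$. The error $y-a$ has exponential tails, so its characteristic function is analytic and A3 holds.

Lemma 3 applies to $z=(x,y)$ with $R=2e^2$. The resulting panel satisfies the model with slope $0$ and effect $a\iota$. It also satisfies the model with slope $\rho$ and no effects.

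**Part (b).** Use Steps 2 and 3 of the lower bound in Section A.6 with $\rho=1-p$ and $\kappa=0$. Then $p_0=p_1$. The two panel structures have slopes $0$ and $h>0$ and generate the same distribution of $(X,y)$. ∎
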